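# Rigorous lower confidence bounds for the expectation of a positive random variable under pairwise independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gat obtained a finite sample lower confidence bound (LCB) for the expectation of a positive distribution from a confidence band for the cdf of an IID sample. We determine what remains possible when the observations are only pairwise independent. The narrowest level-$(1-\alpha)$ band of constant width then has half-width $(1+o(1))\log n/(2\pi\sqrt{\alpha n})$. For $\alpha\le 1/2$ and a density $f$ with a finite moment of order above two, the best LCB certified by any band falls short of the expectation, on average, by asymptotically $(\int f^{1/3})^{3/2}$ times this amount. Three-wise independence gives the same constants. The logarithm can be avoided by giving up the band. For $\alpha\le1/10$ we give a monotonic LCB that is valid in finite samples under pairwise independence, with no moment assumption. When the variance $\sigma^2$ is finite, its average shortfall is at most $\sigma\sqrt{(1-\alpha)/(\alpha n)}+O(1/n)$. No non-randomized symmetric LCB that is valid under pairwise independence has a smaller leading constant at any distribution.

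## 1. Introduction

Positivity is enough to bound an expectation from below with guaranteed confidence. Gat [1], like Anderson [2] and Breth, Maritz and Williams [3], does so by integrating a confidence band for the cdf. His bound is monotonic in the order statistics, and for bounded distributions it converges at the rate $n^{-1/2}$. He asks whether the band can be matched to the distribution. He also asks for extensions beyond IID sampling, and notes that the survey he analyzes was not in fact IID.

For independent observations much more is now known. Vlassis and Thomas [4] proved the validity of Gaffke's bound [5], which attains the normal theory constant for bounded distributions [6]. This bound, and the betting bounds of [7], rely on mutual independence or on conditional expectations given many other observations. The variance formulas of survey sampling, in contrast, describe only pairs of observations, and some sampling schemes supply nothing beyond pairwise independence [8]. Under that assumption even the central limit theorem can fail [9].

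We show how far the band method, and rigorous LCBs in general, extend to this setting. Put
$$r_n=\frac{\log n}{2\pi\sqrt n},\qquad c=\sqrt{\frac{1-\alpha}{\alpha}}.$$
For a positive continuous function $b$, a band of width $r_nb(s)$ at height $s$ has a worst-case failure probability tending to $\min\{1,\int_0^1b^{-2}\}$, under both pairwise and three-wise independence (Theorem 2). In this setting, the formula answers the matching question exactly for $\alpha\le1/2$ and distributions with more than two moments (Theorem 3).

The logarithm is a cost of the method only. For $\alpha\le 1/10$, Cantelli's inequality for positive variables remains true with the observed sum of squares in place of the variance, after a lower order correction (Theorem 1). The resulting LCB has the multiplier $c$, which is optimal among non-randomized symmetric bounds (Theorem 4).

An upper bound of order $\log n/\sqrt n$ for the width of a band follows from the Rademacher–Menshov inequality, and the use of the Hilbert matrix for lower bounds comes from the same theory [10]. The constant $1/\pi$ is known from triangular truncation of matrices [11], and we use the square root factorization found in [12]. The closest earlier result we know of is Narayanan's [13]: random walks with three-wise independent steps can exhibit the Menshov logarithm. It concerns partial sums of signs and gives the order of magnitude. Our lower bounds require exactly three-wise independent samples whose empirical process follows a prescribed law with no loss in the constant, and they cover bands of every shape.

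## 2. Setup and theorem

Throughout, "positive" means non-negative. A *$d$-wise independent sample* from $F$ consists of variables $X_1,\dots,X_n$ with cdf $F$, any $d$ of which are independent. We write $\bar X$ for the sample mean and $S^2=\frac1n\sum(X_i-\bar X)^2$. As in [1], a bound $B$ is judged by its *shortfall*
$$\operatorname{sh}_F(B)=\mathbf EX-\mathbf EB(X_1,\dots,X_n),$$
computed for an IID sample from $F$. Our lower bounds therefore apply even when the dependence being guarded against is absent.

The first theorem uses only the condition
$$\mathbf{Var}\sum_i f(X_i)\le\sum_i\mathbf Ef(X_i)^2\quad\text{for all bounded Borel }f. \tag{1}$$
Pairwise independent variables satisfy it, whatever their marginal distributions.

**Theorem 1.** *Let $0<\alpha\le1/10$. Let $X_1,\dots,X_n\ge0$ satisfy (1), and put $\mu=\frac1n\sum\mathbf EX_i$. Define $\mathrm{LCB}_{\mathrm{PAIR}}$ as the supremum of those $a\ge0$ for which there are real numbers $y_i\le X_i-a$ with*
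$$\sum_i y_i>c\Big(\sum_i y_i^2\Big)^{1/2}+3c^2a, \tag{2}$$
*and as $0$ if there is no such $a$. Then $\mathbf P(\mathrm{LCB}_{\mathrm{PAIR}}>\mu)\le\alpha$. The bound is symmetric and non-decreasing in the observations, and for $n>c^2$,*
$$\mathrm{LCB}_{\mathrm{PAIR}}\ \ge\ \bar X-\frac{c\sqrt n\,S+3c^2\bar X}{n-c\sqrt n}. \tag{3}$$

The proof dominates the error event by a quadratic functional of the empirical measure, in the spirit of Whittle [14]. The truncated quadratic $g_\theta$ below is familiar from monotone mean–variance preferences [15].

*Proof:* Symmetry and monotonicity are clear. For (3), take $y_i=X_i-a$ and use $(\sum y_i^2)^{1/2}\le\sqrt n(S+\bar X-a)$ for $a\le\bar X$.

For the confidence level we may assume that $0<\mu<\infty$ and that the variables $Y_i=X_i-\mu\ge-\mu$ do not all vanish almost surely. Put $\delta=c^{-2}\le1/9$, so that $\alpha=\delta/(1+\delta)$. Define
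$$\nu(f)=\delta\sum_i\mathbf Ef(Y_i),\qquad W(f)=\delta\sum_if(Y_i)-\nu(f).$$
Then $\nu(y)=0$, and (1) gives $\mathbf EW(f)^2\le\delta\nu(f^2)$ for $f$ bounded on $[-\mu,\infty)$. Let $\psi(y)=y^2-(y-\frac13)_+^2$. The bound is scale equivariant, so by the intermediate value theorem we may rescale the variables to have $\nu(\psi)=1$.

*Step 1: linearization.* For $\theta>0$ let
$$g_\theta(y)=\int_0^y(1-\theta s)_+\,ds=y-\tfrac\theta2\big(y^2-(y-1/\theta)_+^2\big).$$
This is non-decreasing in $y$ and non-increasing in $\theta$. If $\mathrm{LCB}_{\mathrm{PAIR}}>\mu$, then (2) holds with $a=\mu$ for some $y_i\le Y_i$. Taking $\theta=c/(\sum y_i^2)^{1/2}$ gives
$$\delta\sum_i g_\theta(Y_i)\ge\delta\sum_i\big(y_i-\tfrac\theta2y_i^2\big)>\frac1{2\theta}+3\mu .$$
If $\theta>3$, this implies $\delta\sum g_3(Y_i)>3\mu$. For $\theta\le3$ we have $g_\theta\le y-\frac\theta2\psi$, and so $\nu(g_\theta)\le-\theta/2$. Hence, on the error event,
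$$W(g_\theta)>C+3\mu \tag{4}$$
for a pair $(\theta,C)$ of one of two kinds:

- $0<\theta\le3$ and $C=\frac12(\theta+1/\theta)$;
- $\theta=3$ and $C=3/2$.

*Step 2: a quadratic functional.* Put $f_\theta=g_\theta+\frac\theta2y_-^2$, so that $f_\theta(y)=y$ for $y\le0$. With $\omega(s)=\frac35\min(4s^2,s,1)$, define
$$T^2=\int_0^\infty\omega(s)\,W(\mathbf 1_{(s,\infty)})^2\,ds,\qquad M=\sqrt{(W(f_1)+\delta)^2+T^2},\qquad D=\frac{|W(y_-^2)|}\mu .$$
Let $\Omega(y)=\int_0^{y_+}\omega$. We claim that $f_1^2+\Omega\le\psi$.

For $y\le0$ there is equality. On $[0,\frac13]$ we have $\Omega\le\frac45y^3\le y^3-\frac14y^4=\psi-f_1^2$. On $[\frac13,1]$, with $x=1-y$,
$$\psi-f_1^2-\Omega=\frac{17}{1440}-\frac x{15}+\frac{x^2}5-\frac{x^4}4 .$$
For $x\le\frac12$ this is at least $\frac{17}{1440}-\frac x{15}+\frac{x^2}8$, which has no real root. For $\frac12\le x\le\frac23$ it is at least $\frac{17}{1440}-\frac x{15}+\frac{4x^2}{45}\ge\frac1{1440}$. Finally, for $y\ge1$ the function $f_1$ is constant and $\psi'=\frac23>\omega$. This proves the claim.

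Since $\mathbf ET^2\le\delta\nu(\Omega)$ and $\nu(y_-^4)\le\mu^2\nu(\psi)$, we obtain
$$\mathbf EM^2\le\delta(1+\delta),\qquad \mathbf ED^2\le\delta. \tag{5}$$

*Step 3: domination.* By the Cauchy–Schwarz inequality, $W(f_\theta-f_1)\le N_\theta T$, where
$$N_\theta^2=\int_0^\infty\frac{\big((1-\theta s)_+-(1-s)_+\big)^2}{\omega(s)}\,ds .$$
For $\frac14\le x\le1$ we have $\int_0^xs^2/\omega(s)\,ds=\frac56(x^2+\frac1{16})$. When $1\le\theta\le3$ we also have $\omega\ge3/(5\theta)$ on $[1/\theta,1]$. These facts give $N_\theta^2\le\kappa(\theta)(\theta-1)^2/\theta$, with
$$\kappa(\theta)=\begin{cases}\frac{85}{96}\theta+\frac59(1-\theta),&0<\theta\le1,\\[2pt] \frac59+\frac5{18\theta}+\frac{5\theta}{96},&1\le\theta\le3.\end{cases}$$
Both pieces are convex, so checking endpoints gives $\kappa<0.9$. Also $\kappa(3)<0.81$.

Put $A=(1+N_\theta^2)^{1/2}$. For pairs of the first kind $N_\theta^2\le1.8(C-1)$. For the remaining pair $N_3^2\le1.08$, so $A\le1.45$. In both cases $A\le1+0.9(C-1)$ and $A^2\le1.8C$. Thus $A'=(1+\delta)A$ satisfies
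$$A'\le C+\delta,\qquad 3A'\le4.5\sqrt C\le4.5+1.4C. \tag{6}$$
By (4) and another application of the Cauchy–Schwarz inequality,
$$AM+\tfrac\theta2\mu D>C+\delta+3\mu .$$

Let $w=1.6\mu/(1.5+3\mu)$, which does not depend on $\theta$. Cross-multiplying and using (6) gives the first inequality below. The second follows from $\theta/2\le\min(C,1.5)$ and $1.5\sqrt{1+\delta}\le1.6$:
$$\frac{A'}{C+\delta+3\mu}\le1-w,\qquad\frac{\frac\theta2\mu\sqrt{1+\delta}}{C+\delta+3\mu}\le w .$$
On the error event, therefore,
$$(1-w)\frac M{1+\delta}+w\frac D{\sqrt{1+\delta}}>1 .$$
By (5) and convexity, the left side has second moment at most $\delta/(1+\delta)=\alpha$. Markov's inequality completes the proof. $\square$

## 3. Samples with prescribed counts

All our lower bounds rest on one construction. As for bits [16], limited independence of an exchangeable sample is a condition on the moments of its cell counts. We show that, up to order three, the covariance is essentially the only constraint.

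Let $\mathcal H\subset\mathbb R^m$ be the space of vectors with zero sum, and let $\Pi$ be the orthogonal projection onto it. The *rounding* $\hat z$ of $z\in\mathcal H$ is defined by
$$\hat z_1+\dots+\hat z_j=\lfloor z_1+\dots+z_j+V\rfloor,$$
where $V$ is an independent uniform variable on $[0,1)$. It is an integer vector in $\mathcal H$ with expectation $z$. Its coordinates and partial sums differ from those of $z$ by less than 1. Hence, for a bounded random $Z\in\mathcal H$,
$$\mathbf E\hat Z\hat Z^T=\mathbf EZZ^T+R, \tag{7}$$
where $R$ is symmetric, has zero row sums, and has entries in $[-1,1]$.

Let $m\ge2$ and $L\ge1$ be integers, and let $\mathbf n=(n_1,\dots,n_m)$ be integers with sum $n$ and $L\le n_j\le3L$. The multinomial distribution with $n$ trials and mean $\mathbf n$ has covariance $\Sigma=\operatorname{diag}(\mathbf n)-\mathbf n\mathbf n^T/n$. Since $a^T\Sigma a=\min_x\sum n_j(a_j-x)^2$, we have $\Sigma\succeq L\Pi$.

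**Lemma 1.** *For every $\epsilon\in(0,1)$ there is an $\eta>0$ with the following property. Suppose that $m\le\eta L$, and that a random vector $Z\in\mathcal H$ satisfies*
$$\mathbf EZ=0,\qquad\mathbf EZZ^T\preceq(1-\epsilon)\Sigma,\qquad\|Z\|_\infty\le\eta L .$$
*Then there are $n$ three-wise independent labels, each with distribution $\mathbf n/n$ on $\{1,\dots,m\}$, whose vector of counts equals $\mathbf n+\hat Z$ on an event of probability $1-\epsilon$ that is independent of $(Z,\hat Z)$.*

*Proof:* Fix an integer $\ell\ge4/\epsilon$ and put $\rho=(1-\epsilon)(1+1/\ell)\le1$. Let
$$K=\Sigma-\rho\,\mathbf EZZ^T-\Sigma/n-2m\Pi .$$
For small $\eta$ we have $0\preceq K\preceq\Sigma$. Put $Z'=(4K/\epsilon)^{1/2}\xi$, where $\xi$ is a vector of independent random signs. Then $Z'\in\mathcal H$ and $\|Z'\|_\infty\le\sqrt{12Lm/\epsilon}$.

Let $R$ and $R'$ be the matrices in (7) for $Z$ and $Z'$. The matrix $2m\Pi-\rho R-\frac\epsilon4R'$ has zero row sums and off-diagonal entries in $[-4,0]$. It therefore equals $\sum_{i<j}q_{ij}(e_i-e_j)(e_i-e_j)^T$ with $0\le q_{ij}\le4$, where the $e_i$ are the unit vectors.

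Let $J$ have distribution $\mathbf n/n$. Define the count vector $N$ by the following mixture, in which $\pm$ is an independent random sign.

| $N-\mathbf n$ | probability | contribution to the covariance |
|---|---|---|
| $\hat Z$ | $1-\epsilon$ | $(1-\epsilon)(\mathbf EZZ^T+R)$ |
| $-\ell\hat Z$ | $(1-\epsilon)/\ell^3$ | $(1-\epsilon)(\mathbf EZZ^T+R)/\ell$ |
| $ne_J-\mathbf n$ | $n^{-2}$ | $\Sigma/n$ |
| $\pm\hat Z'$ | $\epsilon/4$ | $K+\frac\epsilon4R'$ |
| $\pm L(e_i-e_j)$, $i<j$ | $q_{ij}/L^2$ | $q_{ij}(e_i-e_j)(e_i-e_j)^T$ |
| $0$ | the remainder | $0$ |

The fifth row has total probability at most $2\eta^2$, so the remainder is non-negative for small $\eta$. Also for small $\eta$, $\|N-\mathbf n\|_\infty\le L$ outside the third row. Thus $N$ always consists of non-negative integers with sum $n$.

Every row has mean zero, and the covariances add up to $\Sigma$. The third moments of the first two rows cancel, and those of the last three vanish. The third row contributes $n\,\mathbf E(e_J-\mathbf n/n)^{\otimes3}$, which is the third central moment of the multinomial distribution. So $N$ has the multinomial moments up to order three.

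Now arrange $N_j$ copies of each label $j$ in uniformly random order. The probability that three given positions carry three given labels is the expectation of a cubic polynomial in $N$. It is therefore the same as for IID labels. $\square$

## 4. Tunable families of bound parameter vectors

For $u\in[0,1]^n$, the bound of [1] is
$$B_u=\sum_{k=1}^n(1-u_k)(X_{(k)}-X_{(k-1)}),\qquad X_{(0)}=0 .$$
Define
$$p^{(d)}_u=\inf\mathbf P(U_{(1)}\le u_1,\dots,U_{(n)}\le u_n),$$
the infimum being over $d$-wise independent samples from $\mathrm U[0,1]$. The randomized probability integral transform preserves $d$-wise independence. The proof of Theorem 1 of [1] therefore shows that $B_u$ has level $p_u^{(d)}$ for $d$-wise independent samples. We call this the level *certified by the band*. The actual coverage of $B_u$ may be higher.

Write $G_n$ for the empirical cdf of the $U_i$, and $H(s)=\sqrt n(G_n(s)-s)$.

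**Lemma 2.** *For a pairwise independent uniform sample with $n\ge2$, and any interval $[s_0,s_0+h]\subset[0,1]$,*
$$\Big(\mathbf E\sup_{s_0\le s\le s_0+h}|H(s)-H(s_0)|^2\Big)^{1/2}\le\sqrt h\Big(\frac{\log n}{2\pi}+3\Big).$$

*Proof:* Split the interval into $m=\lceil\sqrt n\rceil$ equal cells, and let $W_1,\dots,W_m$ be the increments of $H$ over them. Pairwise independence gives $\mathbf E(\sum x_iW_i)^2\le\frac hm\sum x_i^2$.

The numbers $a_k=4^{-k}\binom{2k}k$ satisfy $\sum_{i+j=k}a_ia_j=1$, and $a_k^2\le1/(\pi k)$ for $k\ge1$. Hence $\Gamma=\sum_{k<m}a_k^2\le2+\log n/(2\pi)$.

Put $V_i=\sum_{l\le i}a_{i-l}W_l$. Then $\mathbf EV_i^2\le\Gamma h/m$ and $W_1+\dots+W_j=\sum_{i\le j}a_{j-i}V_i$. Consequently
$$\mathbf E\max_j(W_1+\dots+W_j)^2\le\Gamma\sum_i\mathbf EV_i^2\le\Gamma^2h .$$
Since $G_n$ is monotonic, passing from the grid to the whole interval adds at most $\sqrt n\,h/m\le\sqrt h$ to the supremum. $\square$

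The converse holds uniformly over all parameter vectors, however irregular.

**Lemma 3.** *Fix $\epsilon\in(0,1/2)$. For all sufficiently large $n$ and every $u\in[0,1]^n$,*
$$1-p_u^{(3)}\ge\min\Big\{1,\ \frac1n\sum_{k=1}^n(b_k+\epsilon)^{-2}\Big\}-8\epsilon,\qquad\text{where } b_k=\frac1{r_n}\Big(u_k-\frac{k-1}n\Big)_+ .$$

*Proof:* Replacing $u_k$ by $\min_{j\ge k}u_j$ preserves $p_u^{(3)}$ and does not increase $b_k$. So assume that $u$ is non-decreasing, and put
$$w_i=i-\#\{k:u_k\le i/n\},\qquad 0\le i<n.$$
The band fails whenever
$$nG_n(i/n)-i<-w_i\quad\text{for some }i. \tag{8}$$

The numbers $w_i$ are a rearrangement of the numbers $\lceil nu_k\rceil-k$. To see this, form a lattice path in stages $i=0,\dots,n$. At stage $i$, step down once for each $k$ with $\lceil nu_k\rceil=i$, and then step up if $i<n$. The up-steps start at the heights $w_i$, and the down-steps end at the heights $\lceil nu_k\rceil-k$. The path is closed, so it crosses each edge equally often in the two directions.

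Put $\beta_i=\epsilon+(w_i)_+/(nr_n)$. Call $i$ *good* if $\epsilon^3n\le i\le(1-\epsilon^3)n$ and $\beta_i\le1/\epsilon$. Since $\lceil nu_k\rceil-k\le nr_nb_k$, for large $n$ we have
$$\Lambda:=\frac1n\sum_{i\text{ good}}\beta_i^{-2}\ge\frac1n\sum_k(b_k+\epsilon)^{-2}-4\epsilon. \tag{9}$$

Let $L=\lceil\sqrt n\log n\rceil$ and $m=\lfloor n/L\rfloor-1$. For a shift $l\in\{0,\dots,L-1\}$, the points $i_j=jL+l$, $1\le j<m$, cut $[0,n]$ into $m$ cells with integer lengths $n_j\in[L,3L]$. For large $n$, each good $i$ is a cut point for exactly one shift. We can thus fix a shift for which $\mathcal J=\{j:i_j\text{ is good}\}$ satisfies
$$\frac Ln\sum_{j\in\mathcal J}\beta_{i_j}^{-2}\ge\Lambda .$$

Define $h_j\in\mathbb R^m$ by $h_j(i)=1/(\pi(i-j))$ for $i\ne j$ and $h_j(j)=0$, and let $v_j=\Pi h_j$. Hilbert's inequality [17] states that the matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has norm at most $\pi$. Hence $\sum_jv_jv_j^T\preceq\Pi$. For $j\in\mathcal J$ the ratio $j/m$ stays away from 0 and 1, so $\sum_ih_j(i)=O_\epsilon(1)$. Uniformly in such $j$,
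$$\sum_{i\le j}v_j(i)=-\frac{\log m}\pi+O_\epsilon(1)=-(1+o(1))\sqrt n\,r_n. \tag{10}$$

For $j\in\mathcal J$ put $A_j=(1+\epsilon)\sqrt n\,\beta_{i_j}$ and $q_j=\tau L/A_j^2$, where $\tau\le1-\epsilon$ is as large as possible subject to $\sum q_j\le1$. Let $Z_0=A_jv_j$ with probability $q_j$, and $Z_0=0$ otherwise. Then
$$\mathbf EZ_0Z_0^T\preceq(1-\epsilon)L\Pi\preceq(1-\epsilon)\Sigma .$$
In particular $\|\mathbf EZ_0\|_2\le\sqrt L$, so the partial sums of $\mathbf EZ_0$ are at most $\sqrt n$ in absolute value.

The vector $Z=Z_0-\mathbf EZ_0$ has $\|Z\|_\infty=O_\epsilon(\sqrt n)=o(L)$, and $m=o(L)$, so Lemma 1 applies. Replace each label by an independent uniform point of the corresponding cell, and divide by $n$. The result is a three-wise independent uniform sample.

Suppose that its counts are $\mathbf n+\hat Z$ and that $Z_0=A_jv_j$. For large $n$, (10) gives
$$nG_n(i_j/n)-i_j\le-nr_n\beta_{i_j}+\sqrt n+1<-w_{i_j},$$
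so (8) holds. The band therefore fails with probability at least
$$(1-\epsilon)\sum_jq_j\ge(1-\epsilon)\min\Big\{1,\frac{1-\epsilon}{(1+\epsilon)^2}\Lambda\Big\}\ge\min\{1,\Lambda\}-4\epsilon .$$
Combining this with (9) proves the lemma. $\square$

Call $b$ a *shape* if $b(s)=(1-s)^\gamma\beta(s)$, where $0\le\gamma<1/2$ and $\beta$ is continuous and strictly positive on $[0,1]$. Define
$$u^b_k=\min\Big\{1,\ \frac{k-1}n+r_n\,b\Big(\frac{k-1}n\Big)\Big\}.$$
The multiples of a shape generate a tunable family in the sense of [1].

**Theorem 2.** *For every shape $b$ and for $d=2,3$,*
$$\lim_{n\to\infty}\big(1-p^{(d)}_{u^b}\big)=\min\Big\{1,\int_0^1\frac{ds}{b(s)^2}\Big\}.$$

*Proof:* We have $p_u^{(2)}\le p_u^{(3)}$. The lower bound follows from Lemma 3 by taking limits of Riemann sums and letting $\epsilon\to0$.

For the upper bound, consider a pairwise independent sample and suppose that $U_{(k)}>u^b_k$. Put $s=u_k^b<1$ and $s'=(k-1)/n$. Then $0\le s-s'=O(r_n)$ and
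$$-H(s)\ge\frac{\log n}{2\pi}\,b(s').$$

Fix $\epsilon>0$ and split $[0,1-\epsilon]$ into finitely many intervals $I$. By Lemma 2, the bound $\mathbf EH(s_0)^2\le1-s_0$, and Chebyshev's inequality, a failure with $s\in I$ has probability at most $|I|/\min_Ib^2+o(1)$.

Cover the rest of $[0,1)$ by the intervals $[1-2h,1-h]$ with $h=\epsilon2^{-j}$, $j\ge1$. On such an interval $b(s')\ge h^\gamma\min\beta$. The same argument bounds the probability of a failure there by $O(h^{1-2\gamma})$, uniformly in $n\ge2$. These terms add up to $O(\epsilon^{1-2\gamma})$.

All the estimates are uniform over the law of the sample. Let $n\to\infty$, refine the partition, and let $\epsilon\to0$. $\square$

**Examples** In the offset family $u_k=\min(1,\frac k{n+1}+\lambda)$, the offset needed for level $1-\alpha$ under pairwise or three-wise independence is
$$\lambda(\alpha)\sim\frac{\log n}{2\pi\sqrt{\alpha n}},$$
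compared with $\sqrt{\log(1/\alpha)/(2n)}$ for IID samples. Lemma 2 is two-sided, so the same constant governs the Kolmogorov–Smirnov statistic: for $x>0$, the largest possible value of $\mathbf P(\sup_s|G_n(s)-s|>xr_n)$ tends to $\min\{1,x^{-2}\}$.

The logarithm disappears at $d=4$, by classical chaining. In that case an increment of $H$ over an interval of length $h\ge1/n$ has fourth moment at most $4h^2$. The largest increment over the dyadic intervals of length $2^{-j}$ thus has $L^4$ norm at most $(4\cdot2^{-j})^{1/4}$. Summing down to length $n^{-1/2}$ bounds $\sup|H|$ in $L^4$, so an offset of order $n^{-1/2}$ suffices.

## 5. Asymptotic analysis of the shortfall

We first find the best band for a given distribution. Let $Q$ be the quantile function of $F$, let $Q'$ be its almost everywhere derivative, and put
$$I(F)=\int_0^1Q'(s)^{2/3}\,ds .$$
If $F$ has a density $f$, then $Q'=1/f(Q)$ almost everywhere, and so $I(F)=\int f^{1/3}>0$.

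**Theorem 3.** *Let $0<\alpha\le1/2$ and $d\in\{2,3\}$. For a positive distribution $F$ with finite expectation, put*
$$D_n=\inf\{\operatorname{sh}_F(B_u):p_u^{(d)}\ge1-\alpha\}.$$
*Then $\liminf D_n/r_n\ge I(F)^{3/2}/\sqrt\alpha$. If $\mathbf EX^q<\infty$ for some $q>2$, then $I(F)<\infty$ and*
$$D_n=\big(I(F)^{3/2}+o(1)\big)\frac{\log n}{2\pi\sqrt{\alpha n}} .$$

*Proof:* Let $dQ$ denote the image under $F$ of Lebesgue measure on $\{x\ge0:F(x)<1\}$. Its absolutely continuous part has density $Q'$. With $\pi_k(s)=\binom n{k-1}s^{k-1}(1-s)^{n-k+1}$, we have
$$\Delta_k:=\mathbf E(X_{(k)}-X_{(k-1)})=\int\pi_k\,dQ,\qquad\operatorname{sh}_F(B_u)=\sum_{k=1}^n\Big(u_k-\frac{k-1}n\Big)\Delta_k .$$

*Lower bound.* Let $p_u^{(3)}\ge1-\alpha$. A binomial distribution with an integer mean has that mean as a median [18]. Applying this to an IID sample shows that $u_k\ge(k-1)/n$. Thus $\operatorname{sh}_F(B_u)=r_n\sum b_k\Delta_k$.

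For small $\epsilon$ and large $n$, Lemma 3 gives $\sum(b_k+\epsilon)^{-2}\le n(\alpha+8\epsilon)$. Fix $\zeta\in(0,1)$ and put $k_0=\lfloor(1-\zeta)n\rfloor$. Each $(n+1)\pi_k$ is a probability density, so the inequalities of Jensen and Hölder give
$$(n+1)^{1/3}\int_0^1Q'^{\,2/3}\sum_{k\le k_0}\pi_k\ \le\ \sum_{k\le k_0}\Delta_k^{2/3}\ \le\ \Big(\sum_{k\le k_0}(b_k+\epsilon)\Delta_k\Big)^{2/3}\big(n(\alpha+8\epsilon)\big)^{1/3}.$$
Here $\sum_{k\le k_0}\Delta_k=\mathbf EX_{(k_0)}\le\mathbf EX/\zeta$, and $\sum_{k\le k_0}\pi_k(s)\to1$ for $s<1-\zeta$. By Fatou's lemma,
$$\liminf\frac{D_n}{r_n}\ge(\alpha+8\epsilon)^{-1/2}\Big(\int_0^{1-\zeta}Q'^{\,2/3}\Big)^{3/2}-\frac{\epsilon\,\mathbf EX}\zeta .$$
Let $\epsilon\to0$ and then $\zeta\to0$.

*Upper bound.* Fix $\gamma\in(1/q,1/2)$. The measures $(1-s)^\gamma dQ$ and $(1-s)^{-2\gamma}ds$ are finite, and Hölder's inequality gives $I(F)<\infty$.

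Let $b$ be a shape with exponent $\gamma$, and let $F_n$ be the empirical cdf. Then
$$\frac{\operatorname{sh}_F(B_{u^b})}{r_n}\le\int_0^\infty\mathbf E\,b(F_n(x))\,dx\longrightarrow\int b\,dQ .$$
The convergence is dominated, because $\mathbf E(1-F_n)^\gamma\le(1-F)^\gamma$. Rescale $b$ so that $\int b^{-2}$ is just below $\alpha$. Theorem 2 then gives
$$\limsup\frac{D_n}{r_n}\le\alpha^{-1/2}\Big(\int_0^1b^{-2}\Big)^{1/2}\int b\,dQ. \tag{11}$$
By approximation with respect to the two finite measures, (11) also holds when $b=(1-s)^\gamma\beta$ and $\beta$ is Borel with values in $[\epsilon,1/\epsilon]$.

Take $\beta=\epsilon$ on a Lebesgue null set carrying the singular part of $dQ$. Elsewhere take $(1-s)^{-\gamma}Q'^{\,-1/3}$, truncated to $[\epsilon,1/\epsilon]$. Both integrals in (11) are then at most $I(F)+O(\epsilon)$. Let $\epsilon\to0$. $\square$

The optimal width at a point is thus proportional to the cube root of the density there. The offset family is asymptotically optimal for $\mathrm U[0,1]$, and the shape $(1-s)^{1/3}$ is asymptotically optimal for the exponential distribution. Under the assumptions of the theorem, no band attains the rate $n^{-1/2}$ at any distribution with a density.

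In contrast, for $\alpha\le1/10$ and $n>c^2$, inequality (3) and $\mathbf ES\le\sigma$ give
$$\operatorname{sh}_F(\mathrm{LCB}_{\mathrm{PAIR}})\le\frac{c\sqrt n\,\sigma+3c^2\,\mathbf EX}{n-c\sqrt n}=\frac{c\,\sigma}{\sqrt n}+O\Big(\frac1n\Big)$$
whenever the variance $\sigma^2$ is finite. The leading term cannot be improved.

**Theorem 4.** *Let $0<\alpha<1$. For each $n$, let $B_n$ be a symmetric Borel function of the observations that is a level-$(1-\alpha)$ LCB for every pairwise independent sample from every positive distribution. Then, for every positive $F$ with finite expectation and standard deviation $\sigma\le\infty$,*
$$\liminf_{n\to\infty}\sqrt n\,\operatorname{sh}_F(B_n)\ge c\,\sigma .$$

*Proof:* Fix $m\ge2$ and $0<c'<c$. Given $x\in[0,\infty)^n$, split its sorted entries into $m$ consecutive blocks whose sizes $l_j$ differ by at most one. Let $\bar x_j$ be the block means, and put $s_m^2=\frac1n\sum l_j(\bar x_j-\bar x)^2$. We claim that, for all large $n$,
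$$B_n(x)\le\bar x-c's_m/\sqrt n\qquad\text{for every }x. \tag{12}$$

If $s_m=0$ then $x$ is constant, and (12) follows by considering a point mass. Otherwise put $h_j=(\bar x_j-\bar x)/s_m$, so that $\sum l_jh_j=0$ and $\sum l_jh_j^2=n$. The $h_j$ are bounded in terms of $m$, which makes the estimates below uniform in $x$.

Choose $c''\in(c',c)$, $p\in(\alpha,1)$ and $\epsilon>0$ such that
$$\frac p{1-p}\,c''^2<1-\epsilon,\qquad(1-\epsilon)p>\alpha .$$
Let $z$ be a fixed outcome of the rounding of $(c''l_jh_j/\sqrt n)_j$, and put $n_j=l_j-z_j=n/m+O(\sqrt n)$. Let $Z=z$ with probability $p$, and $Z=-pz/(1-p)$ otherwise. By the Cauchy–Schwarz inequality,
$$\mathbf EZZ^T=\frac p{1-p}zz^T\preceq\frac p{1-p}\Big(\sum_j\frac{z_j^2}{n_j}\Big)\Sigma,\qquad\text{and}\qquad\sum_j\frac{z_j^2}{n_j}\to c''^2 .$$
Lemma 1 therefore supplies pairwise independent labels, in uniformly random order, whose counts are exactly $(l_j)$ on an event $\mathcal E$ of probability $(1-\epsilon)p$.

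We now give each position labeled $j$ an entry of block $j$, treating equal entries as distinct and working independently for different $j$.

- On $\mathcal E$, distribute the $l_j$ entries among the $l_j$ positions in uniformly random order.
- Off $\mathcal E$, with probability $\rho_j$ give all these positions the same uniformly chosen entry. Otherwise give them independent uniformly chosen entries.

Two positions with different labels receive independent uniform entries. Given that two specified positions are both labeled $j$, the probability of $\mathcal E$ is
$$\tau_j=\mathbf P(\mathcal E)\,\frac{l_j(l_j-1)}{n(n-1)}\cdot\frac{n^2}{n_j^2}\longrightarrow\mathbf P(\mathcal E)<1 .$$
They then receive the same entry with probability $(1-\tau_j)(\rho_j+(1-\rho_j)/l_j)$. For large $n$ we can choose $\rho_j\in[0,1]$ to make this exactly $1/l_j$. By symmetry within the block, the two entries are then independent and uniform.

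We have constructed a pairwise independent sample that is a permutation of $x$ with probability greater than $\alpha$. Hence $B_n(x)$ is at most the expectation of its distribution, which is
$$\sum_j\frac{n_j}n\bar x_j=\bar x-\frac{s_m}n\sum_jz_jh_j=\bar x-s_m\Big(\frac{c''}{\sqrt n}+O\Big(\frac1n\Big)\Big).$$
This proves (12).

For an IID sample from $F$, the empirical quantile function converges to $Q$ in $L^1$ almost surely. So $s_m\to\sigma_m$, the standard deviation of the step function obtained by averaging $Q$ over $m$ equal intervals. By (12) and Fatou's lemma, $\liminf\sqrt n\operatorname{sh}_F(B_n)\ge c'\sigma_m$. Along the powers of two, $\sigma_m\to\sigma$ by martingale convergence. Finally, let $c'\to c$. $\square$

## 6. Application to survey samples

Condition (1) also covers stratified designs. Suppose that $n_h$ of the $N_h$ units in stratum $h$ are drawn by simple random sampling, with or without replacement, independently across strata. Multiply each observation by $nN_h/(n_hN)$, where $N=\sum N_h$. Then $\mu$ is the population mean, and $\mathbf{Cov}(f(X_i),f(X_j))\le0$ for $i\ne j$. Theorem 1 thus gives a valid bound for such designs, although we do not claim that it is optimal for them.

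For a numerical illustration, take the 47 cluster death counts of the Iraq mortality survey listed in [1], whose mean is 6.4. Let $\alpha=0.1$, so that $c=3$. With $a=1.4$ and $y_i=\min(X_i,12)-a$, we find $\sum y_i=151.2$ and $\sum y_i^2=1385.52$. The right side of (2) is below 149.5, so $\mathrm{LCB}_{\mathrm{PAIR}}\ge1.4$ deaths per cluster.

This 90% bound assumes only (1), which we have not verified for the actual field design. Markov's inequality, which needs no assumption on dependence, gives 0.64 at the same level. Assuming IID clusters, [1] obtains 2.3 and 2.8 at the higher level of 97.5%.

## 7. Further research

The restriction $\alpha\le1/10$ and the coefficient 3 in (2) come from the estimates in our proof, and we have not determined how far they can be relaxed. The construction in Theorem 4 is only pairwise independent, so it leaves open whether three-wise independence permits a smaller multiplier. More generally, it would be interesting to find the optimal multiplier for each $d$, and to learn whether a single finite sample bound attains it at every distribution with finite variance.
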